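\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\Expect}{\mathop{\mathbf{E}}}
\newcommand{\Prob}{\mathop{\mathbf{Prob}}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Cost of a Hidden Domain in\\ Oracle-Structured Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the oracle-structured model of Shen, Ali, and Boyd, an oracle returns the
value and gradient of a convex function inside its domain, and only $+\infty$
outside. We determine what this convention costs when the domain is unknown.
We consider strongly convex functions of $n$ variables with compact sublevel
sets and condition number $\kappa$ on the initial sublevel set. For large $n$
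and $n^5\le\kappa\le\exp(n/\log n)$, halving the initial suboptimality takes
$\Theta(n\log^2\kappa)$ oracle calls, for deterministic and randomized methods
alike. If the oracle returned a separating hyperplane in place of $+\infty$,
then $O(n\log\kappa)$ calls would suffice. So the search that brings a trial
point back into the domain has a cost that no method can amortize. For all
larger $\kappa$ the complexity is $n^2\log\kappa$, up to powers of
$\log(n\log\kappa)$. The lower bound uses a random polyhedral domain with many
scales, together with a Fisher information argument.

\medskip\noindent
\textbf{Keywords:} Convex optimization $\cdot$ First-order oracles $\cdot$
Hidden constraints $\cdot$ Oracle complexity $\cdot$ Cutting-plane methods
\end{abstract}

\section{Introduction}\label{s-intro}
A convex function that is defined on only part of $\reals^n$ is usually
implemented by a routine that returns $+\infty$ everywhere else. Shen, Ali, and
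Boyd \cite{SAB} build this convention into their model of composite
minimization. They minimize $f+g$, where $g$ has an explicit structured
description and $f$ is available only through such a routine. When a tentative
step of their method leaves the domain of $f$, a line search brings it back.
They prove convergence without a rate, and their general bound on the number of
backtracking steps is logarithmic in the smoothness constant.

We ask how well any method can do with this access to $f$. An infinite value
carries one bit, where a gradient would have supplied a cutting plane. One
might hope that a method could learn enough about the domain along the way to
make up the difference. We show that it cannot.

\subsection{Functions with a hidden domain}\label{s-model}
We take $g=0$, which already suffices for the lower bound. The function
$f:\Omega\to\reals$ is convex and differentiable, and its domain
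$\Omega\subseteq\reals^n$ is open and convex. A method is given the point
$x^0=0\in\Omega$, but no description of $\Omega$. A call to the oracle at $x$
returns
\begin{itemize}
\item the exact value $f(x)$ and gradient $\nabla f(x)$, if $x\in\Omega$;
\item the value $f(x)=+\infty$ and nothing else, if $x\notin\Omega$.
\end{itemize}
Norms are Euclidean, $B(x,r)$ is a closed ball, and logarithms are natural.

\paragraph{Assumptions.}
We let $\calF(n,\kappa)$ be the class of such functions for which
\begin{itemize}
\item every sublevel set is compact;
\item $f$ is $1$-strongly convex;
\item $\nabla f$ is $\kappa$-Lipschitz on the initial sublevel set
$S=\{x\mid f(x)\le f(0)\}$.
\end{itemize}
We write $x^\star$ for the minimizer and $f^\star=f(x^\star)$.

The first assumption is that of \cite{SAB}. Asking for smoothness only on $S$
is customary for descent methods \cite[\S9.1]{BV}, and some such restriction is
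needed for the answer $+\infty$ to occur at all. Indeed, if $\nabla f$ were
Lipschitz on all of $\Omega$, then $f$ would be bounded along a segment leading
to any boundary point of $\Omega$. Compactness of the sublevel sets would then
force $\Omega=\reals^n$.

\paragraph{Complexity.}
A method knows $n$, $\kappa$, and $\epsilon$. It chooses each query, and finally
an output $\hat x$, as a measurable function of the earlier answers and a random
seed. Memory and computation, including structured solves, are free. We define
$T^\star(n,\kappa,\epsilon)$ as the smallest budget of oracle calls with which
some method achieves
\begin{equation}\label{e-goal}
f(\hat x)-f^\star\le\epsilon\,(f(0)-f^\star)
\end{equation}
with probability at least $2/3$, for every $f\in\calF(n,\kappa)$.

\subsection{Main results}\label{s-results}
\begin{theorem}\label{t-lower}
There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and
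$\kappa\ge n^5$,
\[
T^\star(n,\kappa,1/2)\ \ge\ c\,n\log\kappa\cdot
\min\left\{\log\kappa,\ \frac{n}{\log(n\log\kappa)}\right\}.
\]
\end{theorem}

\begin{theorem}\label{t-upper}
Let $n\ge2$, $\kappa\ge3$, and $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] A deterministic method achieves \eqref{e-goal} on $\calF(n,\kappa)$
with $O(n\log^2\kappa+n\log(1/\epsilon))$ calls. If each infinite answer comes
with a hyperplane that separates the query from $\Omega$, then
$O(n\log(\kappa/\epsilon))$ calls suffice.
\item[(b)] $T^\star(n,\kappa,1/2)=
O\bigl(n^2\log\kappa\cdot\log n\cdot\log(n\log\kappa)\bigr)$.
\end{enumerate}
\end{theorem}

When $\log\kappa\le n/\log n$, the minimum in Theorem~\ref{t-lower} is at least
$(\log\kappa)/2$, so the bounds match.

\begin{corollary}\label{c-tight}
For $n\ge n_0$, $n^5\le\kappa\le\exp(n/\log n)$, and
$\exp(-\log^2\kappa)\le\epsilon\le1/2$, we have
$T^\star(n,\kappa,\epsilon)=\Theta(n\log^2\kappa)$. The same holds if only
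deterministic methods are allowed.
\end{corollary}

\subsection{Practical considerations}
\paragraph{Line searches.}
The Kelly gambling experiments in \cite{SAB} use about two to four evaluations
of $f$ per iteration. In the range of Corollary~\ref{c-tight}, a method that
needs only $O(n\log\kappa)$ iterations must in the worst case average
$\Omega(\log\kappa)$ evaluations per iteration. This holds regardless of its
bundle memory, its curvature estimate, or its rule for the trust parameter.

\paragraph{Richer oracles.}
Our proof uses one property of finite answers: they are not affected by a
summand of $f$ that vanishes near the query. So Theorem~\ref{t-lower} still
holds if the oracle also returns Hessians, or higher derivatives, wherever they
exist. In contrast, Theorem~\ref{t-upper}(a) shows that reporting one violated
constraint outside $\Omega$ removes the extra factor.

\paragraph{Contribution.}
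Our contribution is Theorem~\ref{t-lower}. The upper bounds are assembled from
known tools, and we include them to show that the lower bound is sharp. The
results are asymptotic: our $c$ is very small, our $n_0$ is very large, and we
have not optimized the exponent $5$. For $\kappa>\exp(n/\log n)$ the upper and
lower bounds differ by a factor $O(\log^3(n\log\kappa))$.

\section{A hard family of functions}\label{s-family}
In this section we construct a random function, a quadratic plus a sum of
barrier terms, whose domain is a polyhedron. The polyhedron is built from
$N=\Theta(n\log\kappa)$ random samples, arranged in $\Theta(\log\kappa)$ levels.

Roughly speaking, a method must learn a constant fraction of the samples, and
it has two ways to learn one. It can locate the thin layer in which a barrier
term is nonzero, which takes about $\log\kappa$ calls. Or it can piece the
sample together from the pattern of finite and infinite answers, which takes at
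least about $n/\log N$ calls.

\subsection{Parameters and hidden directions}
Let $d=n-1$, and write $x=(y,s)\in\reals^d\times\reals$. We use two absolute
constants, a number $K\ge1$ and an integer $C_0\ge1$, which are fixed in
\S\ref{a-corr}. We set
\begin{equation}\label{e-params}
\theta=\frac1{1536K},\quad
J=\left\lfloor\frac{\log\kappa}{50\log(1/\theta)}\right\rfloor,\quad
N=C_0dJ,\quad R=60\,\theta^{-J},\quad \eta=\kappa^{-1/4}.
\end{equation}
Throughout the proof of Theorem~\ref{t-lower}, $\kappa\ge n^5$ and $n$ is larger
than a suitable absolute constant. We then have $J\ge1$ and
\begin{equation}\label{e-sizes}
N=\Theta(n\log\kappa),\qquad N\log\kappa\le\kappa^{0.21},\qquad
R\le60\,\kappa^{0.02}.
\end{equation}

Let $U=(u_1,\ldots,u_J)$ consist of independent $\mathcal N(0,I/d)$ vectors in
$\reals^d$. We define vectors $w_j$ and linear maps $v_j:\reals^n\to\reals^d$ by
\[
w_j=\sum_{i=j}^J16^{j-i}u_i,\qquad
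v_1(x)=y,\qquad v_{j+1}(x)=16\,(v_j(x)-su_j),
\]
with $w_{J+1}=0$. The map $v_j$ depends only on $u_1,\ldots,u_{j-1}$. Since
$w_j=u_j+w_{j+1}/16$, we have
\begin{equation}\label{e-scale}
v_j(x)-sw_j=16^{j-1}(y-sw_1).
\end{equation}

\subsection{Samples}\label{s-samples}
There are $C_0d$ samples at each of the levels $1,\ldots,J$. We number them
$p=1,\ldots,N$ in order of increasing level, and write $l_p$ for the level of
sample $p$. Its data are $Z_p=(a_p,b_p,e_p)$.

The normal $a_p$ has distribution $\mathcal N(0,I)$ on $\reals^d$, and the offset
$b_p$ is uniform on $[1,2]$. All normals and offsets are independent of each
other and of $U$. Let $\phi_p$ be the projection onto $[0,1]$ of the number
\[
\min\left\{a_p^Tw_{l_p}-1,\ \
2-\max_{j\le l_p}\frac{|a_p^Tw_j|}{K2^{l_p-j}}\right\}.
\]
Given $U$ and all normals and offsets, the bits $e_p\in\{0,1\}$ are independent,
and $e_p=1$ with probability $h_p=\phi_p^4/2$. In particular, $Z_1,\ldots,Z_N$
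are independent given $U$.

We call sample $p$ \emph{active} if $e_p=1$. An active sample has $\phi_p>0$, so
\begin{equation}\label{e-active}
a_p^Tw_{l_p}\ge1,\qquad |a_p^Tw_j|\le K_{pj}\quad(j\le l_p),\qquad
\text{where } K_{pj}=K2^{l_p-j+1}.
\end{equation}

\subsection{The function}
Sample $p$ contributes two linear forms at each level $j\le l_p$. With
$W_{pj}=\theta^{l_p}96^{l_p-j}$, they are
\[
\lambda^\pm_{pj}(x)=
\begin{cases}
e_pW_{pj}\,\bigl(\pm s-a_p^Tv_j(x)\bigr), & j=l_p,\\
e_pW_{pj}\,\bigl(\pm a_p^Tv_j(x)-K_{pj}s\bigr), & j<l_p.
\end{cases}
\]
The forms with $j=l_p$ are the obstacles. Those with $j<l_p$ are coarser
versions with the same normal, which keep the obstacles out of sight until the
method has passed the earlier levels. By the choice of $\theta$,
\begin{equation}\label{e-weights}
W_{pj}K_{pj}=2K\theta^j(192\theta)^{l_p-j}\le\theta^j/4,\qquad j<l_p.
\end{equation}

We use a logarithmic barrier that is flat away from its pole,
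\[
\psi(t)=\begin{cases}0,&t\le0,\\ -t-\log(1-t),&0<t<1,\\ +\infty,&t\ge1.\end{cases}
\]
The hard function is
\begin{equation}\label{e-f}
f(x)=\frac12\|x\|^2-Rs+R^2\sum_{p=1}^N\ \sum_{j\le l_p}\ \sum_\pm
\psi\left(\frac{\lambda^\pm_{pj}(x)-b_p}{\eta}\right).
\end{equation}
With $\gamma_p(x)=\max_{j,\pm}\lambda^\pm_{pj}(x)$, its domain is
$\Omega=\{x\mid\gamma_p(x)<b_p+\eta,\ p=1,\ldots,N\}$.

We write $f_j$ for the function obtained from \eqref{e-f} by keeping only the
forms $\lambda^\pm_{pi}$ with $i\le j$. It is determined by $Z_1,\ldots,Z_N$ and
$u_1,\ldots,u_{j-1}$.

\subsection{Blocked levels}
Sample $p$ \emph{blocks} the point $x$ if it is active and
$a_p^Tv_{l_p}(x)\le0$. Level $j$ is \emph{blocked} at $x$ if some sample $p$ with
$l_p=j$ blocks $x$. In that case
\begin{equation}\label{e-blocked}
\max_\pm\lambda^\pm_{pj}(x)\ge\theta^j|s|.
\end{equation}
We need three facts, which are proved in \S\ref{a-class}--\S\ref{a-corr}. They
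say that a method must unblock every level, that it cannot see past a blocked
level, and that unblocking level $j$ amounts to estimating $u_j$.

\begin{lemma}\label{l-class}
With probability at least $0.98$, we have $f\in\calF(n,\kappa)$, and no level is
blocked at any point that satisfies \eqref{e-goal} with $\epsilon=1/2$.
\end{lemma}

\begin{lemma}\label{l-hide}
If some level $i\le j$ is blocked at $x$, then the oracles for $f$ and $f_j$ give
the same answer at $x$.
\end{lemma}

\begin{lemma}\label{l-corr}
For each $j$, the following holds with probability at least $1-10^{-4}$. At every
$x$ where level $j$ is not blocked, $v_j(x)\neq0$ and
$u_j^Tv_j(x)\ge\|v_j(x)\|/8$.
\end{lemma}

\subsection{Related work}\label{s-related}
When every query yields a cut, the center of gravity method
\cite{Levin,Newman} needs $O(n\log(1/\epsilon))$ calls. Nemirovski and Yudin
\cite{NY} proved that this is optimal for general convex problems, and Braun,
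Guzm\'an, and Pokutta \cite{BGP} gave tight bounds for randomized methods. By
Theorem~\ref{t-upper}(a), no lower bound that allows cuts everywhere can exceed
$O(n\log\kappa)$ for our problem with $\epsilon=1/2$. We know of no earlier bound
above this order for the oracle considered here.

The closest results concern oracles that never return a full gradient. Lee,
Sidford, and Vempala \cite{LSV} optimize with $\tilde O(n^2)$ membership and
evaluation queries. Basu, Kerger, and Molinaro \cite{BKM} prove lower bounds for
oracles that return one bit of first-order information. Kerger \cite{Kerger}
proves a nearly quadratic lower bound for deterministic methods that see exact
function values. These lower bounds do not apply when exact gradients are
available on the whole domain. Theorem~\ref{t-lower} shows how the complexity
moves from linear to nearly quadratic in $n$ as the function becomes steeper,
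even though gradients remain available. Constraints that are revealed only by a
failed evaluation are called hidden in derivative-free optimization \cite{LW}.

Our proof borrows two ideas. Hiding a fine affine piece behind a steeper,
coarser one comes from the bisection construction in \cite{NY}. In \S\ref{s-lower}
we treat the samples as parties in a communication protocol, as in lower bounds
for distributed estimation \cite{ZDJW}. The score calculation there adapts the
Fisher information method of Barnes, Han, and \"Ozg\"ur \cite{BHO}. What we add is
a construction in which each constant factor of progress requires $\Theta(n)$
new dense normals, and an accounting that charges for both ways of learning
them.

\section{Lower bound}\label{s-lower}
In this section we prove Theorem~\ref{t-lower}. Let $\delta\in(0,1)$ be an
absolute constant, chosen in \S\ref{s-combine}, and let
\begin{equation}\label{e-T}
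T=\left\lfloor\delta N\min\left\{\frac{\log\kappa}{100},\
\frac{d}{\log(N+1)}\right\}\right\rfloor .
\end{equation}
By \eqref{e-sizes}, $T$ has the order claimed in the theorem. Suppose, for a
contradiction, that $T^\star(n,\kappa,1/2)\le T-1$.

We take a method that attains this, extend it arbitrarily to all sequences of
answers, and let it query its output. We can assume that it makes exactly $T$
queries $x^1,\ldots,x^T$. We run it on the random function \eqref{e-f}. By
Lemma~\ref{l-class} and averaging, we can fix the seed so that
\begin{equation}\label{e-success}
\Prob(\text{no level is blocked at }x^T)\ge1/2 .
\end{equation}
From now on the method is deterministic.

\subsection{What the method learns about the samples}
Sample $p$ \emph{rejects} $x$ if $\gamma_p(x)\ge b_p+\eta$. It is \emph{touched}
at time $t$ if $x^t\in\Omega$ and $\gamma_p(x^t)\ge b_p$. A finite answer involves
only the samples touched at that time, since all other barrier terms vanish near
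the query. Let $A$ be the set of samples that are ever touched. We show in
\S\ref{a-touch} that it is small.

\begin{lemma}\label{l-touch}
$\Expect|A|\le2\delta N$.
\end{lemma}

The \emph{record} of the run consists of the set $A$ and, for each $t$, two
indices: the first sample that rejects $x^t$, and the first sample that blocks
$x^t$. Either index can be `none'. Let $\calG$ be the $\sigma$-field generated by
$U$, the record, and $(Z_p)_{p\in A}$. We measure what $\calG$ reveals about $a_p$
by
\[
M_p=\max_{\|v\|=1}\Expect\bigl[(a_p^Tv)^2\mid\calG\bigr].
\]
This equals $1$ if nothing is known about $a_p$, and is about $d$ if $a_p$ is known
exactly. The next lemma is proved in \S\ref{a-product}.

\begin{lemma}\label{l-product}
The queries are $\calG$-measurable, the samples $Z_1,\ldots,Z_N$ are conditionally
independent given $\calG$, and
\[
\Expect\sum_{p\notin A}M_p\le5N+8T\log(N+1).
\]
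\end{lemma}

For $p\in A$ we have $M_p=\|a_p\|^2$. Since $\Expect\|a_p\|^4\le3d^2$, the
Cauchy--Schwarz inequality gives
$\Expect\sum_{p\in A}M_p\le(3Nd^2\Expect|A|)^{1/2}$. With the two lemmas and
\eqref{e-T}, we get
\begin{equation}\label{e-zeta}
\zeta:=\frac1{Nd}\sum_{p=1}^N\Expect M_p\ \le\ \frac5d+8\delta+\sqrt{6\delta}.
\end{equation}

\subsection{What the method must learn about the directions}
\paragraph{An estimate of $u_j$.}
Fix $j$, and let $x^t$ be the first query at which none of the levels
$1,\ldots,j$ is blocked. We set $\hat u_j=v_j(x^t)/\|v_j(x^t)\|$. If there is no
such query, or if $v_j(x^t)=0$, we set $\hat u_j=0$. This estimate has three
properties.

First, it is $\calG$-measurable. Since the samples are ordered by level, the
record gives the lowest blocked level at each query.

Second, it is a function of $Z_1,\ldots,Z_N$ and $u_1,\ldots,u_{j-1}$ alone. By
Lemma~\ref{l-hide}, the runs of the method on $f$ and on $f_j$ make the same
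queries up to and including $x^t$, or throughout if there is no such query. The
function $f_j$, the map $v_j$, and the blocking of levels $1,\ldots,j$ all depend
only on the listed variables.

Third, it is correlated with $u_j$. On the event of Lemma~\ref{l-corr} we have
$\hat u_j^Tu_j\ge0$, and $\hat u_j^Tu_j\ge1/8$ if the event in \eqref{e-success}
also occurs. Otherwise we use $\hat u_j^Tu_j\ge-\|u_j\|$, with
$\Expect\|u_j\|^2=1$. By Cauchy--Schwarz,
\begin{equation}\label{e-corr}
\Expect\hat u_j^Tu_j\ \ge\ \frac{1/2-10^{-4}}{8}-\sqrt{10^{-4}}\ \ge\ \frac1{20}.
\end{equation}

\paragraph{Scores.}
By the second property, $u_j$ influences $\hat u_j$ only through the bits $e_p$.
The number $\phi_p$ is a piecewise affine function of the scalars
$a_p^Tu_1,\ldots,a_p^Tu_J$. Let $\phi'_{pj}$ be its right partial derivative with
respect to $a_p^Tu_j$. The derivative of $a_p^Tw_i$ with respect to this scalar is
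$16^{i-j}$ for $i\le j$, and zero for $i>j$. So each affine piece of $\phi_p$ has
slope zero, or slope at most $16^{i-j}2^{i-l_p}$ in magnitude for some
$i\le\min\{j,l_p\}$. It follows that
\[
|\phi'_{pj}|\le2^{-|l_p-j|}.
\]
The corresponding derivative of $h_p$ is $h'_{pj}=2\phi_p^3\phi'_{pj}$. We define
the score
\[
\xi_{pj}=\begin{cases}h'_{pj}/h_p,&e_p=1,\\ -h'_{pj}/(1-h_p),&e_p=0,\end{cases}
\]
which is a function of $U$ and $Z_p$. If $h_p=0$, then $e_p=0$ and $\xi_{pj}=0$. If
$h_p>0$, then $(h'_{pj})^4/h_p^3$ and $(h'_{pj})^4/(1-h_p)^3$ are each at most
$128(\phi'_{pj})^4$. In both cases,
\begin{equation}\label{e-score}
\Expect[\xi_{pj}\mid U,a_p]=0,\qquad
\Expect[\xi_{pj}^4\mid U,a_p]\le256\cdot16^{-|l_p-j|}.
\end{equation}

\paragraph{Integration by parts.}
We condition on all normals, all offsets, and all $u_i$ with $i\neq j$. Then
$\hat u_j$ is a function of $e=(e_1,\ldots,e_N)$. The probability of $e$ given
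$u_j$ is
\[
P(e\mid u_j)=\prod_{p:\,e_p=1}h_p\prod_{p:\,e_p=0}(1-h_p).
\]
This is a bounded Lipschitz function of $u_j$. Almost everywhere, its gradient is
$P(e\mid u_j)\sum_p\xi_{pj}a_p$ where $P(e\mid u_j)>0$, and zero where
$P(e\mid u_j)=0$. For each fixed $e$, Gaussian integration by parts gives
\[
d\,\Expect[u_jP(e\mid u_j)]=\Expect[\nabla_{u_j}P(e\mid u_j)].
\]
We take the inner product with $\hat u_j(e)$, sum over $e$, and remove the
conditioning, to obtain
\begin{equation}\label{e-stein}
d\,\Expect\hat u_j^Tu_j=\Expect\Bigl[\hat u_j^T\sum_p\xi_{pj}a_p\Bigr].
\end{equation}

\subsection{Combining the two bounds}\label{s-combine}
Let $X_{pj}=\Expect[\xi_{pj}a_p\mid\calG]$. For $p\neq q$, conditional independence
given $\calG$ yields
\[
\Expect X_{pj}^TX_{qj}=\Expect\bigl[(\xi_{pj}a_p)^T(\xi_{qj}a_q)\bigr]=0.
\]
The last equality holds because, given $U$, the two factors are independent and
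have mean zero by \eqref{e-score}.

Since $\hat u_j$ is $\calG$-measurable, we can replace $\xi_{pj}a_p$ with $X_{pj}$
in \eqref{e-stein}. Using \eqref{e-corr} and $\|\hat u_j\|\le1$, we get
\begin{equation}\label{e-need}
\frac{d^2}{400}\ \le\ \Expect\Bigl\|\sum_pX_{pj}\Bigr\|^2
=\sum_p\Expect\|X_{pj}\|^2,\qquad j=1,\ldots,J.
\end{equation}

To bound the right-hand side, we apply the conditional Cauchy--Schwarz inequality
in each direction, which gives
$\|X_{pj}\|^2\le M_p\Expect[\xi_{pj}^2\mid\calG]$. By \eqref{e-score},
\[
\sum_j\Expect\|X_{pj}\|^2\le\sum_j\Expect[M_p\xi_{pj}^2]
\le(\Expect M_p^2)^{1/2}\sum_j16\cdot4^{-|l_p-j|}\le27\,(\Expect M_p^2)^{1/2}.
\]
Jensen's inequality gives $\Expect M_p^3\le\Expect\|a_p\|^6\le15d^3$, so
\[
(\Expect M_p^2)^{1/2}\le(\Expect M_p)^{1/4}(\Expect M_p^3)^{1/4}
\le2d\,(\Expect M_p/d)^{1/4}.
\]
We now sum \eqref{e-need} over $j$ and use concavity of the fourth root, to find
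\[
\frac{Jd^2}{400}\le54\,Nd\,\zeta^{1/4}.
\]
Since $N=C_0dJ$, this says that $\zeta\ge(21600\,C_0)^{-4}$. That contradicts
\eqref{e-zeta} if we choose $\delta$ small enough, and then $n_0$ large enough.
This proves Theorem~\ref{t-lower}.

\section{Upper bounds}\label{s-upper}
In this section we prove Theorem~\ref{t-upper}. We use Gr\"unbaum's theorem
\cite{Grunbaum}: a hyperplane through the centroid of a convex body leaves at
least a fraction $1/e$ of the volume on each side. Both methods stop if they meet
a zero gradient, and both return the best point queried.

\subsection{An interior point}
Replacing $f(x)$ with $(f(Gx)-f(0))/G^2$, where $G=\|\nabla f(0)\|$, we can assume
that $f(0)=0$ and $\|\nabla f(0)\|=1$. Strong convexity gives $S\subseteq B(0,2)$
and $f^\star\ge-1/2$. It follows that $\|x-x^\star\|\le1$ and
$\|\nabla f(x)\|\le\kappa$ for $x\in S$. Since $S$ is a compact subset of the open
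set $\Omega$, we have $f=0$ on the boundary of $S$.

The ray $-t\nabla f(0)$, $t\ge0$, leaves $S$ at some $\bar t>0$. For $t\le\bar t$
the value of $f$ on it is at most $-t+\kappa t^2/2$, so $\bar t\ge2/\kappa$. Thus
$z=-\nabla f(0)/\kappa$ satisfies $f(z)\le-1/(2\kappa)$. The gradient bound now
shows that
\begin{equation}\label{e-ball}
f(x)\le f(z)\quad\Longrightarrow\quad B(x,r)\subseteq S,\qquad
\text{where } r=\frac1{2\kappa^2}.
\end{equation}

\subsection{Cutting planes with bisection}
\paragraph{Finding a cut.}
We maintain a convex body $Q$, initially $B(0,2)$, and query its centroid $y$. We
want a point $x\in\Omega$ with $\nabla f(x)^T(y-x)\ge0$. If $y\in\Omega$ we take
$x=y$.

Otherwise we bisect the segment $[z,y]$. A midpoint outside $\Omega$ replaces the
outer endpoint, and a midpoint $x$ with $\nabla f(x)^T(y-z)<0$ replaces the inner
endpoint. Any other midpoint is the point we want. Let $\bar x$ minimize $f$ on
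$[z,y]$. By \eqref{e-ball}, the interval of length $r$ that starts at $\bar x$ and
points toward $y$ lies in $S$. The directional derivative is nonnegative on it,
so it stays inside the bracket. The bisection therefore ends after
$O(\log\kappa)$ calls.

We then remove from $Q$ all points $x'$ with $\nabla f(x)^T(x'-y)>0$. These points
have $f(x')>f(x)$, and they make up at least a fraction $1/e$ of $Q$.

\paragraph{Number of cuts.}
The ball $B(x^\star,r/(2\sqrt\kappa))$ lies in $S$, and $f\le f^\star+r^2/8$ on it.
After $O(n\log\kappa)$ cuts, $Q$ has smaller volume than this ball, so one of its
points has been removed. The best point $\tilde x$ found so far then satisfies
$f(\tilde x)\le f^\star+r^2/8$, and hence $\|\tilde x-x^\star\|\le r/2$.

We restart with $Q_0=B(\tilde x,r/2)$. This ball contains $x^\star$ and lies in $S$,
so each further cut costs one call. The set $x^\star+\epsilon(Q_0-x^\star)$ has
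relative volume $\epsilon^n$, and its points satisfy \eqref{e-goal}. So
$O(n\log(1/\epsilon))$ further cuts suffice.

If infinite answers come with a separating hyperplane, we use it as the cut and
skip the bisection. This proves part (a).

\subsection{Cutting planes from membership tests}
For very large $\kappa$ we avoid long bisections by first finding coordinates in
which $S$ is well rounded. We use shallow cuts \cite{GLS} on a sequence of
growing pieces of $S$, a device familiar from volume computation \cite{JLLV}. One
oracle call tests membership in $S$.

\paragraph{Approximate separation.}
Let $C$ be a convex body with $B(0,1)\subseteq C\subseteq B(0,\rho)$, and let
$\nu\in(0,1/2)$. Lee, Sidford, and Vempala \cite{LSV} give a procedure that takes a
point $y\in B(0,2\rho)$ and makes $O(n\log(n\rho/\nu))$ membership tests. With
probability at least $1-\nu$, it either asserts correctly that $y$ is within $\nu$
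of $C$, or returns a unit vector $q$ with $q^Tx\le q^Ty+\nu$ whenever
$B(x,\nu)\subseteq C$.

For $y\in B(0,\rho)\setminus C$, we apply it with tolerance $\nu'=\nu/(4\rho)$ to
the point $(1+2\nu')y$, whose distance from $C$ is at least $2\nu'$. Since
$B((1-\nu')x,\nu')\subseteq C$ for $x\in C$, we obtain, with probability at least
$1-\nu$, a unit vector $q$ with
\begin{equation}\label{e-sep}
q^Tx\le q^Ty+\nu\quad\text{for all }x\in C.
\end{equation}

\paragraph{Shallow cuts.}
The isotropic coordinates of a convex body $Q$ are affine coordinates in which
its uniform distribution has mean zero and covariance $I$. In them, $Q$ contains
the unit ball and lies in the ball of radius $n+1$ \cite{KLS}. Every
one-dimensional marginal has density at most $1$ \cite{LV}.

Suppose that $Q\subseteq B(0,\rho)$ contains a ball of radius $1/2$ in the original
coordinates, and that $\nu\le1/(20(n+1))$. Then $\nu q$ has isotropic length at
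most $1/10$. If $y\notin C$ has isotropic norm at most $1/10$, the hyperplane in
\eqref{e-sep} is within isotropic distance $1/5$ of the centroid. So the cut
\eqref{e-sep} removes at least a fraction $1/e-1/5>1/6$ of $Q$.

\paragraph{Rounding.}
Suppose that $\rho\le60n^{3/2}$. We start with $Q=B(0,\rho)$, and test the $2n$
points at distance $1/10$ from the centroid along the isotropic axes. If one of
them is outside $C$, we cut as above and repeat. Since
$Q\supseteq C\supseteq B(0,1)$, this happens $O(n\log n)$ times. When all $2n$
points are in $C$, the body $C$ lies between concentric isotropic balls of radii
$1/(10\sqrt n)$ and $n+1$. After scaling, we have coordinates in which
$\rho\le20n^{3/2}$.

We apply this to $C_k=S\cap B(z,2^kr)$, $k=1,2,\ldots$, starting from the ball
$B(z,r)\subseteq S$. We have $C_k\subseteq C_{k+1}\subseteq2C_k-z$ and $z\in C_k$.
So coordinates with $\rho\le20n^{3/2}$ for $C_k$ have $\rho\le60n^{3/2}$ for
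$C_{k+1}$. After $O(\log\kappa)$ stages we have rounded $S$.

\paragraph{Minimization.}
In the final coordinates we start with $Q=B(0,\rho)\supseteq S$. If the centroid of
$Q$ is in $S$, we cut with its gradient. Otherwise we use \eqref{e-sep} with $C=S$.
The set $(x^\star+S)/2$ contains a ball of radius $1/2$, and its points satisfy
\eqref{e-goal} with $\epsilon=1/2$. It stays in $Q$ until we have queried a point of
that accuracy, which must therefore happen within $O(n\log n)$ cuts.

In total there are $O(n\log n\log\kappa)$ cuts. We take $\nu$ to be a small constant
divided by this number, so that all separation steps succeed with probability at
least $2/3$. Each cut costs $O(n\log(n\log\kappa))$ calls, and we stop when the
resulting budget is spent. This proves part (b).

\appendix
\section{Appendix}

\subsection{Proof that the function is in the class}\label{a-class}
We prove Lemma~\ref{l-class}. The function $\psi$ is nonnegative, convex, lower
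semicontinuous, and differentiable on $(-\infty,1)$. So $f$ is $1$-strongly convex,
is differentiable on the open set $\Omega$, and has compact sublevel sets. Also
$f(0)=0$.

Since $\|x\|^2/2-Rs\ge-R^2/2$, every value of $\psi$ in \eqref{e-f} is at most $1/2$
on $S$. As $\psi(3/4)>1/2$, every argument of $\psi$ is then at most $3/4$, and
$\psi'$ is $16$-Lipschitz on $(-\infty,3/4]$. Hence $\nabla f$ is Lipschitz on $S$
with constant
\[
1+16R^2\eta^{-2}\sum_{p,j,\pm}\|\nabla\lambda^\pm_{pj}\|^2.
\]

We have $v_j(x)=16^{j-1}(y-sc_j)$, where $c_j=\sum_{i<j}16^{1-i}u_i$ satisfies
$\Expect\|c_j\|^2\le2$. From $W_{pj}16^{j-1}\le(96\theta)^{l_p}\le1$ and
\eqref{e-weights} we get
\[
\|\nabla\lambda^\pm_{pj}\|^2\le\|a_p\|^2+(|a_p^Tc_j|+1)^2.
\]
The right-hand side has mean at most $d+6\le2d$. There are at most $2NJ$ forms, and
$Jd\le N$. By Markov's inequality, the sum of the squared norms is at most $400N^2$
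with probability at least $0.99$. By \eqref{e-sizes}, the Lipschitz constant is
then $O(\kappa^{0.04+0.5+0.42})$, which is at most $\kappa$ for large $n$.

With probability at least $0.99$ we also have $\|w_1\|\le2$. At $x=s(w_1,1)$ with
$s\ge0$, \eqref{e-scale} gives $v_j(x)=sw_j$, so all forms are nonpositive by
\eqref{e-active}. Thus
\[
f^\star\le\min_{s\ge0}\,(5s^2/2-Rs)=-R^2/10.
\]
If $x=(y,s)$ satisfies \eqref{e-goal} with $\epsilon=1/2$, then
$-Rs\le f(x)\le-R^2/20$, so $s\ge3\theta^{-J}$. If a level were blocked at $x$, then
by \eqref{e-blocked} some form would be at least $3\ge b_p+\eta$. This contradicts
$x\in\Omega$.

\subsection{Proof that a blocked level hides the deeper levels}\label{a-hide}
We prove Lemma~\ref{l-hide}. Suppose that level $i\le j$ is blocked at $x$. If some
form $\lambda^\pm_{pi}(x)$ is at least $3$, then $f(x)=f_j(x)=+\infty$. So we assume
that all of them are less than $3$, which by \eqref{e-blocked} gives
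$\theta^i|s|<3$. It suffices to show that $\lambda^\pm_{pk}(x)<1$ for all $k>i$,
since the corresponding terms of \eqref{e-f} then vanish near $x$.

This is clear for inactive samples. Let $p$ be active, with $i<k\le l_p$. By
\eqref{e-scale},
\[
a_p^Tv_k(x)=sa_p^Tw_k+16^{k-i}\bigl(a_p^Tv_i(x)-sa_p^Tw_i\bigr).
\]
Using \eqref{e-active} and $1\le K_{pk}\le K_{pi}$, we get
\begin{align*}
\lambda^\pm_{pk}(x)&\le W_{pk}\bigl(|a_p^Tv_k(x)|+K_{pk}|s|\bigr)\\
&\le W_{pk}16^{k-i}\bigl(|a_p^Tv_i(x)|+3K_{pi}|s|\bigr)\\
&\le\frac{W_{pi}}6\bigl(|a_p^Tv_i(x)|+3K_{pi}|s|\bigr),
\end{align*}
where the last line uses $W_{pk}=96^{i-k}W_{pi}$. The two forms of sample $p$ at
level $i$ are less than $3$, so $W_{pi}|a_p^Tv_i(x)|<3+W_{pi}K_{pi}|s|$. With
\eqref{e-weights}, we conclude that
\[
\lambda^\pm_{pk}(x)<\frac{3+4W_{pi}K_{pi}|s|}6\le\frac{3+\theta^i|s|}6<1.
\]

\subsection{Proof that unblocking a level estimates its direction}\label{a-corr}
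We prove Lemma~\ref{l-corr}, and fix $K$ and $C_0$. Each $w_i$ with $i\le J$ has
distribution $\mathcal N(0,\sigma_i^2I/d)$, where $1\le\sigma_i^2\le256/255$. By
the inequalities of Chebyshev and Markov, for large $d$ the conditions
\[
\frac12\le\|w_j\|\le2,\qquad\|w_{j+1}\|\le2,\qquad
\sum_{i\le j}4^{i-j}\|w_i\|^2\le10^6
\]
hold together with probability at least $1-10^{-5}$. We fix such a $U$, and let
$\bar w=w_j/\|w_j\|$.

Let $v$ be a unit vector with $\alpha=v^T\bar w\le1/2$. We write
$v=\alpha\bar w+\sqrt{1-\alpha^2}\,v^\perp$, where $v^\perp$ is a unit vector
orthogonal to $\bar w$. For a sample $p$ with $l_p=j$, consider the event
\[
4\le a_p^T\bar w\le5,\qquad a_p^Tv^\perp\le-3.
\]
Its probability is an absolute constant $\beta>0$. On this event $a_p^Tw_j\ge2$.
Also $a_p^Tv\le0$: this is clear if $\alpha\le0$, and otherwise it follows from
$5/2<3\sqrt3/2$.

By Chebyshev's inequality, the probability that $|a_p^Tw_i|>K2^{j-i}$ for some
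$i\le j$ is at most $10^6/K^2$. We fix $K$ so that this is at most $\beta/2$. With
probability at least $\beta/2$ we then have $\phi_p=1$ and $a_p^Tv\le0$, so
\begin{equation}\label{e-hit}
\Prob(e_p=1,\ a_p^Tv\le0\mid U)\ge\beta/4.
\end{equation}

We use the $\varepsilon$-net theorem \cite{BEHW} in the following form. For any
$\beta',\beta''\in(0,1)$ there is an integer $C_0$ with this property. Given a
distribution and a (suitably measurable) family of sets of VC dimension at most
$d$, with probability at least $1-\beta''$ a collection of $C_0d$ independent draws
meets every set in the family that has probability at least $\beta'$.

The sets $\{(a,e)\mid e=1,\ a^Tv\le0\}$ come from homogeneous halfspaces, so they
form such a family. We fix $C_0$ by taking $\beta'=\beta/4$ and $\beta''=10^{-5}$.
By \eqref{e-hit}, with probability at least $1-10^{-5}$, every unit vector $v$ with
$v^T\bar w\le1/2$ has an active sample at level $j$ with $a_p^Tv\le0$.

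On this event, suppose that level $j$ is not blocked at $x$. Level $j$ has an
active sample, so $v_j(x)\neq0$. The unit vector $v=v_j(x)/\|v_j(x)\|$ must satisfy
$v^T\bar w>1/2$, and therefore
\[
v^Tu_j=v^Tw_j-v^Tw_{j+1}/16\ge1/4-1/8=1/8.
\]

\subsection{Proof that few samples are touched}\label{a-touch}
We prove Lemma~\ref{l-touch}. We condition on $U$ and all $(a_p,e_p)$. The functions
$\gamma_p$ are then fixed, and the offsets are still independent and uniform on
$[1,2]$.

Let $k=\lceil\delta N\rceil$, and suppose that $|A|\ge k$. We sort the pairs $(t,p)$
such that $p$ is first touched at time $t$ in lexicographic order, and keep the
first $k$ of them, $(t_1,p_1),\ldots,(t_k,p_k)$. The \emph{pattern} of the run
consists of these pairs, together with the set of times at which the answer is
infinite. There are at most $2^T\binom{NT}{k}$ patterns.

Fix a pattern. In a run with this pattern, each answer before time $t_i$ is either
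$+\infty$, as the pattern specifies, or is determined by the query and the offsets
of the samples touched so far. These samples are among $p_1,\ldots,p_{i-1}$. So
$x^{t_i}$ is a fixed function of $b_{p_1},\ldots,b_{p_{i-1}}$. Since $p_i$ is
touched at time $t_i$,
\[
\gamma_{p_i}(x^{t_i})-\eta<b_{p_i}\le\gamma_{p_i}(x^{t_i}).
\]
Each of the $k$ distinct offsets thus lies in an interval of length $\eta$ that is
determined by the preceding ones. The pattern therefore has probability at most
$\eta^k$, and
\[
\Prob(|A|\ge k)\le2^T\binom{NT}{k}\eta^k\le2^T(3T\eta/\delta)^k.
\]

By \eqref{e-sizes} and \eqref{e-T} we have $T\eta\le\kappa^{-0.04}$, so
$3T\eta/\delta\le\kappa^{-0.02}$ for large $n$. Also $2^T\le\kappa^{\delta N/100}$.
Hence $\Prob(|A|\ge k)\le\kappa^{-\delta N/100}\le\delta$ for large $n$. Since
$|A|\le N$, we get $\Expect|A|\le2\delta N$.

\subsection{Proof that the samples remain independent}\label{a-product}
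We prove Lemma~\ref{l-product}. Fix $U$, a possible record $\tau$ with touched set
$A$, and values of $Z_A=(Z_p)_{p\in A}$. These data define a simulated run. At time
$t$ we answer $+\infty$ if $\tau$ names a rejecting sample. Otherwise we answer from
\eqref{e-f}, keeping only the samples in $A$. Let $x^1,\ldots,x^T$ be the resulting
queries.

We regard the index `none' as $N+1$. The actual record equals $\tau$ if and only if
each sample $p$ meets the following conditions at the simulated queries.
\begin{itemize}
\item For each $t$, it does not reject $x^t$ if $p$ is less than the recorded
rejecting index, and it rejects $x^t$ if $p$ equals that index.
\item The same holds for blocking and the recorded blocking index.
\item We have $p\in A$ if and only if $\gamma_p(x^t)\ge b_p$ at some time $t$ whose
rejecting index is `none'.
\end{itemize}
In both directions, induction on $t$ shows that the actual and simulated runs
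coincide, and the equivalence follows. In particular, the actual queries are
$\calG$-measurable.

With $U$, $\tau$, and $Z_A$ fixed, the conditions on a sample $p\notin A$ involve
only $Z_p$. They define an event, whose probability given $U$ we call $\pi_p$. Since
the samples are independent given $U$, the samples outside $A$ are independent
given $\calG$, each conditioned on its own event. The samples in $A$ are constant
given $\calG$. This proves the conditional independence.

Let $\pi=\prod_{p\notin A}\pi_p$. Given $U$ and $Z_A$, the record $\tau$ has
probability either $\pi$ or zero. So each possible record contributes at most $1$
to $\Expect[1/\pi]$, where $\pi$ is now evaluated at the actual record. There are at
most $2^N(N+1)^{2T}$ records, so Jensen's inequality gives
\[
\Expect\sum_{p\notin A}\log(1/\pi_p)\le N\log2+2T\log(N+1).
\]

Finally, for a unit vector $v$ we have $\Expect[\exp((a_p^Tv)^2/4)\mid U]=\sqrt2$.
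Conditioning on an event of probability $\pi_p$ increases this by a factor of at
most $1/\pi_p$. By Jensen's inequality, $M_p\le4\log(\sqrt2/\pi_p)$ for $p\notin A$.
Summing, we get
\[
\Expect\sum_{p\notin A}M_p\le6N\log2+8T\log(N+1)\le5N+8T\log(N+1).
\]

\begin{thebibliography}{99}
\small

\bibitem{BHO}
Barnes, L.P., Han, Y., \"Ozg\"ur, A.: Lower bounds for learning distributions under
communication constraints via Fisher information.
Journal of Machine Learning Research \textbf{21} (2020)

\bibitem{BKM}
Basu, A., Kerger, P., Molinaro, M.: Tight lower bounds for binary first-order
oracles for convex optimization. arXiv:2511.02082 (2025)

\bibitem{BEHW}
Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the
Vapnik--Chervonenkis dimension. Journal of the ACM \textbf{36}(4), 929--965 (1989)

\bibitem{BV}
Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press (2004)

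\bibitem{BGP}
Braun, G., Guzm\'an, C., Pokutta, S.: Lower bounds on the oracle complexity of
nonsmooth convex optimization via information theory.
IEEE Transactions on Information Theory \textbf{63}(7), 4709--4724 (2017)

\bibitem{GLS}
Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and
Combinatorial Optimization. Springer (1988)

\bibitem{Grunbaum}
Gr\"unbaum, B.: Partitions of mass-distributions and of convex bodies by
hyperplanes. Pacific Journal of Mathematics \textbf{10}, 1257--1261 (1960)

\bibitem{JLLV}
Jia, H., Laddha, A., Lee, Y.T., Vempala, S.: Reducing isotropy and volume to KLS:
an $O^*(n^3\psi^2)$ volume algorithm.
In: ACM Symposium on Theory of Computing (2021)

\bibitem{KLS}
Kannan, R., Lov\'asz, L., Simonovits, M.: Isoperimetric problems for convex bodies
and a localization lemma.
Discrete \& Computational Geometry \textbf{13}, 541--559 (1995)

\bibitem{Kerger}
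Kerger, P.: Closing the oracle-complexity gap in derivative-free convex
optimization: a near-quadratic lower bound from exact function values.
arXiv:2607.13335 (2026)

\bibitem{LW}
Le Digabel, S., Wild, S.M.: A taxonomy of constraints in black-box
simulation-based optimization. Optimization and Engineering \textbf{25} (2024)

\bibitem{LSV}
Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex optimization with
membership oracles. In: Conference on Learning Theory (2018). arXiv:1706.07357

\bibitem{Levin}
Levin, A.Y.: On an algorithm for the minimization of convex functions.
Soviet Mathematics Doklady \textbf{6}, 286--290 (1965)

\bibitem{LV}
Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling
algorithms. Random Structures \& Algorithms \textbf{30}(3), 307--358 (2007)

\bibitem{NY}
Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in
Optimization. Wiley (1983)

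\bibitem{Newman}
Newman, D.J.: Location of the maximum on unimodal surfaces.
Journal of the ACM \textbf{12}(3), 395--398 (1965)

\bibitem{SAB}
Shen, X., Ali, A., Boyd, S.: Minimizing oracle-structured composite functions.
arXiv:2105.14153 (2021)

\bibitem{ZDJW}
Zhang, Y., Duchi, J.C., Jordan, M.I., Wainwright, M.J.: Information-theoretic lower
bounds for distributed statistical estimation with communication constraints.
In: Advances in Neural Information Processing Systems 26 (2013)

\end{thebibliography}
\end{document}
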